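# A Short Proof of Asymptotic Selection for the Slowly Controlled Heavy Ball in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi,U:\mathbb R^n\to\mathbb R$ be convex $\mathcal C^1$ functions such that $U$ is bounded from below and has a unique minimizer $p$ over $\operatorname{argmin}\Phi$. Let $\epsilon$ be a nonincreasing, nonintegrable $\mathcal C^1$ control tending to zero. A theorem of Cabot states that, when the gradients are locally Lipschitz, the bounded trajectories of

$$(S)\qquad \ddot x(t)+\gamma\dot x(t)+\nabla\Phi(x(t))+\epsilon(t)\nabla U(x(t))=0,\qquad \gamma>0,$$

converge to $p$. We give a short direct proof. We add $\log(1+\int_0^t\epsilon)$ to a known Lyapunov function and examine the sum at a point where it is maximal on $[0,t]$. No distinction of cases and no preliminary study of the velocity, the acceleration, or the gradients is needed. The argument uses no Lipschitz condition, and it also shows that the boundedness assumption can be dropped. The same Lyapunov function shortens the proof of Cabot's weak convergence theorem for bounded trajectories under a fast control.

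**Key Words.** Dissipative dynamical systems, heavy ball with friction, slow control, hierarchical minimization, Lyapunov functions.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and $\gamma>0$ is fixed. If $\Phi:H\to\mathbb R$ is smooth, convex, and has minimizers, Alvarez (Ref. 1) showed that the trajectories of the heavy ball equation

$$(\mathrm{HBF})\qquad \ddot x(t)+\gamma\dot x(t)+\nabla\Phi(x(t))=0$$

converge weakly to a minimizer, which in general depends on the initial data. A vanishing control term can remove this dependence. Consider

$$(S)\qquad \ddot x(t)+\gamma\dot x(t)+\nabla\Phi(x(t))+\epsilon(t)\nabla U(x(t))=0,$$

where $\epsilon$ decreases to zero slowly, in the sense that $\int_0^{+\infty}\epsilon=+\infty$. For $U(x)=|x|^2/2$, Attouch and Czarnecki (Ref. 2) proved strong convergence to the minimizer of $\Phi$ of least norm.

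Cabot (Ref. 3, Theorem 5.1) treated a general convex $U$, bounded from below, in $H=\mathbb R^n$. He showed that, if $U$ has a unique minimizer $p$ over $\operatorname{argmin}\Phi$, then every bounded trajectory converges to $p$. This selection theorem is our subject. Its original proof first establishes $\ddot x\to0$, $\dot x\to0$, and $\nabla\Phi(x)\to0$ by estimating difference quotients. It then separates three cases according to the sign of $\langle p-x(t),\nabla U(x(t))\rangle$, and controls the excursions of the trajectory in the last case.

Other approaches have been developed since, under different hypotheses. Jendoubi and May (Ref. 4) allow an integrable source term in the quadratic case. Attouch and Maingé (Ref. 5) add a cocoercive operator and take $U$ strongly convex. Elloumi, May, and Mnasri (Ref. 6) also obtain selection for strongly convex $U$. They prove successively that the energy vanishes, that $\liminf|x(t)-p|=0$, and that excursions away from $p$ eventually stop. Attouch and Czarnecki (Ref. 7) allow nonunique solutions, at the price of further conditions on $\epsilon$, one of which involves the Fenchel conjugate of $\Phi$.

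Our proof replaces the preliminary limits, the cases, and the excursions by one observation. Let $W\ge0$ be the Lyapunov function defined in Section 2, and let $\tau$ maximize

$$s\mapsto W(s)+\log\Big(1+\int_0^s\epsilon\Big)$$

over $[0,t]$. Then $W(t)\le W(\tau)$, and $\tau\to+\infty$ because the control is slow. The derivative of the sum at $\tau$ is nonnegative, and this single inequality forces $W(\tau)\to0$.

The ingredients have antecedents. Up to normalization, $W$ is the function $\Gamma_1$ of Attouch and Maingé (Ref. 5, Lemma 3.1 of the arXiv version), with $A=0$ and $\lambda=\gamma^{-2}$ in their notation. Comparing a nonmonotone sequence with its values at indices where it increases is an idea of Maingé (Ref. 8), whose method treats eventually monotone sequences separately; see also Saejung and Yotkaew (Ref. 9). Perturbing a function in order to use the derivative test at a maximum is familiar from the Omori maximum principle (Ref. 10). Our contribution is to combine these ideas, with a perturbation that diverges while its derivative is $o(\epsilon)$. We have not found this argument for (S) in the literature.

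Section 2 contains the Lyapunov computation. Section 3 states the selection theorem and an extension, and Section 4 states the result for a fast control. Their proofs are collected in Section 5. The proof of the selection theorem consists of Lemma 2.1 and Section 5.1 alone.

## 2. General Properties of (S) and (GS)

As in Ref. 3, we regard (S) as an instance of

$$(GS)\qquad \ddot x(t)+\gamma\dot x(t)+\nabla_x\Psi(t,x(t))=0,$$

where $\Psi:\mathbb R_+\times H\to\mathbb R$ is of class $\mathcal C^1$. A trajectory is any $\mathcal C^2$ solution defined on $\mathbb R_+$. For $z\in H$, set

$$E=\tfrac12|\dot x|^2+\Psi(t,x),\qquad W_z=\tfrac12|\dot x+\gamma(x-z)|^2+\tfrac12|\dot x|^2+2\Psi(t,x).$$

**Lemma 2.1.** If $\partial\Psi/\partial t\le0$, then along every trajectory of (GS) the energy $E$ is nonincreasing and

$$\dot W_z\le-\gamma|\dot x|^2-\gamma\langle\nabla_x\Psi(t,x),x-z\rangle. \tag{1}$$

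**Proof.** Write $g=\nabla_x\Psi(t,x)$. Then $\frac{d}{dt}\Psi(t,x)\le\langle g,\dot x\rangle$ and $\ddot x+\gamma\dot x=-g$. Hence

$$\dot E\le-\gamma|\dot x|^2,\qquad \frac{d}{dt}\Big[\tfrac12|\dot x+\gamma(x-z)|^2+\Psi(t,x)\Big]\le-\gamma\langle g,x-z\rangle.$$

Adding the two inequalities gives (1). $\square$

## 3. Slow Control: Selection of a Minimizer

We make the following assumptions on the data of (S).

- (A1) $\Phi,U:H\to\mathbb R$ are convex and of class $\mathcal C^1$, $U$ is bounded from below, and $S:=\operatorname{argmin}\Phi\ne\emptyset$.
- (A2) $\epsilon:\mathbb R_+\to\mathbb R_+$ is of class $\mathcal C^1$, nonincreasing, tends to zero, and satisfies $\int_0^{+\infty}\epsilon(t)\,dt=+\infty$.

**Theorem 3.1.** Let $H=\mathbb R^n$. Assume (A1), (A2), and $\operatorname{argmin}_SU=\{p\}$. Then every bounded trajectory of (S) satisfies

$$\lim_{t\to+\infty}x(t)=p,\qquad \lim_{t\to+\infty}\dot x(t)=0.$$

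This contains Theorem 5.1 of Ref. 3. There, $\nabla\Phi$ and $\nabla U$ are also assumed Lipschitz continuous on bounded sets. That assumption gives a well-posed Cauchy problem, but our convergence proof does not use it.

The same argument applies when the solution is not unique. We write $d_P$ for the distance to a set $P$.

**Proposition 3.1.** Let $H=\mathbb R^n$. Assume (A1), (A2), and $P:=\operatorname{argmin}_SU\neq\emptyset$. Let $x$ be a trajectory of (S). If either $P$ or $x$ is bounded, then $d_P(x(t))\to0$ and $\dot x(t)\to0$. In particular, the conclusion of Theorem 3.1 holds for every trajectory, without assuming it bounded.

The last assertion removes condition (G) from Proposition 5.1 of Ref. 3. A first-order counterpart of the convergence of $d_P$ is due to Cabot (Ref. 11). When $P$ has several points, we do not claim that $x(t)$ converges.

## 4. Fast Control: Weak Convergence

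For completeness, we also treat the other convergence theorem of Ref. 3. Here $H$ may have any dimension, and the assumptions concern (GS).

- (B1) $\Psi$ is of class $\mathcal C^1$, bounded from below, and $\partial\Psi/\partial t\le0$. We set $\Phi=\lim_{t\to+\infty}\Psi(t,\cdot)$.
- (B2) For each bounded $B\subset H$, there is an integrable function $\omega_B:\mathbb R_+\to\mathbb R_+$, tending to zero, such that
$$\langle\nabla_x\Psi(t,a)-\nabla_x\Psi(t,b),a-b\rangle\ge-\omega_B(t)|a-b|^2,\qquad a,b\in B,\ t\ge0.$$
- (B3) $\operatorname{argmin}\Phi\ne\emptyset$, and $|\nabla_x\Psi(\cdot,z)|$ is integrable on $\mathbb R_+$ for each $z\in\operatorname{argmin}\Phi$.

**Theorem 4.1.** Under (B1) to (B3), every bounded trajectory of (GS) converges weakly to a point of $\operatorname{argmin}\Phi$.

This is Theorem 4.1 of Ref. 3 without its two Lipschitz-type assumptions. As in Refs. 1 and 3, the proof ends with the Opial lemma. The saving is that Lemma 2.1 replaces the study of $\ddot x$.

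## 5. Proofs

### 5.1. Proof of Theorem 3.1

Adding constants to $\Phi$ and $U$, we may assume that $\min\Phi=0$ and $U\ge0$. By (A2), $\epsilon$ is positive everywhere. The function $\Psi=\Phi+\epsilon U$ is convex in $x$ and nonincreasing in $t$. Put

$$W=W_p=\tfrac12|\dot x+\gamma(x-p)|^2+\tfrac12|\dot x|^2+2\Phi(x)+2\epsilon U(x)\ge0.$$

By convexity, $\langle\nabla_x\Psi(t,x),x-p\rangle\ge\Psi(t,x)-\Psi(t,p)$, so (1) gives

$$\dot W\le-\gamma\big[\,|\dot x|^2+\Phi(x)+\epsilon U(x)-\epsilon U(p)\big]. \tag{2}$$

Let $\rho(t)=\log(1+\int_0^t\epsilon)$. This function increases to $+\infty$, and $\dot\rho=\epsilon e^{-\rho}$. For each $t>0$, choose a point $\tau=\tau(t)$ at which $W+\rho$ attains its maximum over $[0,t]$. Since $\rho(\tau)\le\rho(t)$,

$$W(t)\le W(\tau). \tag{3}$$

Moreover, $(W+\rho)(\tau)\ge\rho(t)\to+\infty$, while $W+\rho$ is bounded on bounded intervals. Hence $\tau\to+\infty$ as $t\to+\infty$.

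For large $t$, the maximum point $\tau$ thus lies in $]0,t]$, so $\dot W(\tau)+\dot\rho(\tau)\ge0$. By (2), this yields

$$|\dot x|^2+\Phi(x)+\epsilon U(x)\le\epsilon\,\big[U(p)+e^{-\rho}/\gamma\big]\qquad\text{at time }\tau. \tag{4}$$

The three terms on the left are nonnegative, and the right side tends to zero. Therefore, as $t\to+\infty$,

$$\dot x(\tau)\to0,\qquad\Phi(x(\tau))\to0,\qquad\epsilon(\tau)U(x(\tau))\to0. \tag{5}$$

Dividing (4) by $\epsilon(\tau)$, we also get

$$\limsup_{t\to+\infty}U(x(\tau))\le U(p). \tag{6}$$

By (5) and (6), every cluster point $y$ of $x(\tau)$ satisfies $y\in S$ and $U(y)\le U(p)$, that is, $y=p$. Since $x$ is bounded, $x(\tau)\to p$. Together with (5), this shows that $W(\tau)\to0$, and then $W(t)\to0$ by (3). The two squares in $W$ now give $\dot x(t)\to0$ and $x(t)\to p$. $\square$

### 5.2. Proof of Proposition 3.1

Keep the normalization above and fix $p\in P$. The set $P$ is closed and convex, so $d_P^2/2$ is of class $\mathcal C^1$ with gradient $I-\pi$, where $\pi$ is the projection onto $P$. Put $w=x+\dot x/\gamma$ and

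$$W=\tfrac{\gamma^2}{2}\,d_P(w)^2+\tfrac12|\dot x|^2+2\Phi(x)+2\epsilon U(x).$$

The first term of $W_z$ is $\frac{\gamma^2}{2}|w-z|^2$. Hence, at each time $t$, the derivative of $W$ equals that of $W_z$ for the fixed point $z=\pi(w(t))$. Since $\Phi(z)=0$ and $U(z)=U(p)$, inequality (2) still holds. So do (3) to (6), whose derivation did not use the boundedness of $x$. In particular, every cluster point of $x(\tau)$ lies in $P$.

We check that $x(\tau)$ stays bounded as $t\to+\infty$. Only the case of a bounded $P$ needs an argument. The function

$$G=\max\{\Phi,\ U-U(p)\}$$

is convex, continuous, nonnegative, and vanishes exactly on $P$. Take an open ball centered at $p$ and containing $P$, and let $m>0$ be the minimum of $G$ on its boundary. By convexity and $G(p)=0$, we have $G\ge m$ outside the ball. But $G(x(\tau))\to0$ by (5) and (6), so $x(\tau)$ is eventually inside the ball.

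It follows that $d_P(x(\tau))\to0$. By (5), $W(\tau)\to0$, and by (3), $W(t)\to0$. Thus $\dot x(t)\to0$ and $d_P(w(t))\to0$, whence $d_P(x(t))\to0$. $\square$

### 5.3. Proof of Theorem 4.1

We use the Opial lemma (Ref. 12) in the following standard form. Let $C\subset H$ be nonempty. Suppose that $|x(t)-z|$ has a finite limit for every $z\in C$, and that every weak sequential cluster point of $x(t)$ as $t\to+\infty$ belongs to $C$. Then $x(t)$ converges weakly to a point of $C$.

By (B2), $\Psi(t,\cdot)+\omega_B(t)|\cdot|^2/2$ is convex on any ball $B$. Letting $t\to+\infty$ shows that $\Phi$ is convex. Since $\Phi\le\Psi(0,\cdot)$, it is locally bounded from above, hence continuous and weakly lower semicontinuous.

Fix $z\in\operatorname{argmin}\Phi$ and a ball $B$, of diameter $d$, containing $z$ and the trajectory. Set

$$D(t)=\Psi(t,x(t))-\Psi(t,z),\qquad r(t)=d\,|\nabla_x\Psi(t,z)|+d^2\omega_B(t)/2.$$

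The function $r$ is integrable. The gradient inequality for the convex function above, written at $x(t)$ and at $z$, gives

$$\langle\nabla_x\Psi(t,x),x-z\rangle\ge D-r,\qquad D\ge-r.$$

Thus $|D|\le D+2r$, and (1) yields

$$\dot W_z+\gamma\big(|\dot x|^2+|D|\big)\le3\gamma r.$$

Since $W_z$ is bounded from below, it has a finite limit and $|\dot x|^2+|D|$ is integrable.

The energy $E$ is nonincreasing and bounded from below, and $\Psi(t,z)\to\min\Phi$. Therefore the integrable function $E-\Psi(t,z)=\frac12|\dot x|^2+D$ has a limit, which must be zero. So $E\to\min\Phi$. As $\Psi(t,x)\ge\Phi(x)\ge\min\Phi$, we deduce that

$$\dot x(t)\to0,\qquad\Psi(t,x(t))\to\min\Phi,\qquad\Phi(x(t))\to\min\Phi.$$

The first two limits and the convergence of $W_z$ show that $|x(t)-z|$ converges. The third shows that all weak sequential cluster points minimize $\Phi$. The Opial lemma applies with $C=\operatorname{argmin}\Phi$. $\square$

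## References

1. ALVAREZ, F., *On the Minimizing Property of a Second-Order Dissipative System in Hilbert Spaces*, SIAM Journal on Control and Optimization, Vol. 38, pp. 1102–1119, 2000.
2. ATTOUCH, H., and CZARNECKI, M. O., *Asymptotic Control and Stabilization of Nonlinear Oscillators with Nonisolated Equilibria*, Journal of Differential Equations, Vol. 179, pp. 278–310, 2002.
3. CABOT, A., *Inertial Gradient-Like Dynamical System Controlled by a Stabilizing Term*, Journal of Optimization Theory and Applications, Vol. 120, pp. 275–303, 2004.
4. JENDOUBI, M. A., and MAY, R., *On an Asymptotically Autonomous System with Tikhonov Type Regularizing Term*, Archiv der Mathematik, Vol. 95, pp. 389–399, 2010.
5. ATTOUCH, H., and MAINGÉ, P. E., *Asymptotic Behavior of Second-Order Dissipative Evolution Equations Combining Potential with Non-Potential Effects*, ESAIM: Control, Optimisation and Calculus of Variations, Vol. 17, pp. 836–857, 2011; arXiv:0905.0092.
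6. ELLOUMI, M., MAY, R., and MNASRI, C., *Asymptotic for a Second Order Evolution Equation with Vanishing Damping Term and Tikhonov Regularization*, arXiv:1711.11241, 2017.
7. ATTOUCH, H., and CZARNECKI, M. O., *Asymptotic Behavior of Gradient-Like Dynamical Systems Involving Inertia and Multiscale Aspects*, arXiv:1602.00232, 2016.
8. MAINGÉ, P. E., *Strong Convergence of Projected Subgradient Methods for Nonsmooth and Nonstrictly Convex Minimization*, Set-Valued Analysis, Vol. 16, pp. 899–912, 2008.
9. SAEJUNG, S., and YOTKAEW, P., *Approximation of Zeros of Inverse Strongly Monotone Operators in Banach Spaces*, Nonlinear Analysis, Vol. 75, pp. 742–750, 2012.
10. OMORI, H., *Isometric Immersions of Riemannian Manifolds*, Journal of the Mathematical Society of Japan, Vol. 19, pp. 205–214, 1967.
11. CABOT, A., *The Steepest Descent Dynamical System with Control. Applications to Constrained Minimization*, ESAIM: Control, Optimisation and Calculus of Variations, Vol. 10, pp. 243–258, 2004.
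12. OPIAL, Z., *Weak Convergence of the Sequence of Successive Approximations for Nonexpansive Mappings*, Bulletin of the American Mathematical Society, Vol. 73, pp. 591–597, 1967.
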